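\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,enumerate,algorithm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\def\R{\mathbb{R}}\def\cL{\mathcal{L}}\def\cD{\mathcal{D}}\def\cC{\mathcal{C}}
\def\dom{{\rm dom}\,}\def\err{{\rm err}}
\def\bx{{\bm x}}\def\by{{\bm y}}\def\bz{{\bm z}}\def\bg{{\bm g}}\def\br{{\bm r}}
\def\bu{{\bm u}}\def\bv{{\bm v}}\def\bd{{\bm d}}\def\bw{{\bm w}}\def\bV{{\bm V}}
\def\bze{{\bm\zeta}}\def\bet{{\bm\eta}}

\title{A sharp threshold for the dual stepsize in the conditional-gradient-based single-loop augmented Lagrangian method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
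\maketitle

\begin{abstract}
We study the method of Wang, Pong and Woodstock for convex inequality constrained optimization, which alternates one conditional gradient step on the augmented Lagrangian with one multiplier update. Their analysis requires summable dual stepsizes $\sigma_k$, whereas the classical method of multipliers takes $\sigma_k$ equal to the penalty parameter $\lambda_k$. We find the exact boundary between these choices. For both the open-loop and the short primal stepsize, the method converges on every problem with a Slater point and a Lipschitz objective if and only if $\sigma_k/\lambda_k\to0$. In particular, the dual stepsize may tend to infinity, and the multipliers stay bounded without any safeguard. We also give last-iterate rates. When $\sigma_k/\lambda_k$ has a positive limit, however small, we construct a finite-dimensional problem with linear objective and linear inequality constraints on which the open-loop iterates converge to a feasible point that is not optimal.
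\end{abstract}

\section{Introduction}

In the classical augmented Lagrangian (AL) method \cite{Hest69,Powe69}, one minimizes the AL function and then moves the multiplier with a stepsize equal to the penalty parameter. This choice makes the method a proximal point algorithm on the dual problem \cite{Rock76}. When the domain is accessible only through a linear minimization oracle (LMO), it is attractive to replace the minimization by a single conditional gradient (CG) step. The resulting CG+AL methods need one LMO call per iteration.

The existing analyses of these methods on general convex sets abandon the classical dual stepsize. Write $\sigma_k$ for the dual stepsize and $\lambda_k$ for the penalty parameter. Gidel, Pedregosa and Lacoste-Julien \cite{Gidel18} fix the penalty and take $\sigma_k=\Theta(1/k)$; they obtain a constant dual stepsize only for polytopes, using away steps and a generalized strong convexity assumption. Silveti-Falls, Molinari and Fadili \cite{SMF20} tie $\sigma_k$ to the vanishing primal stepsize. Yurtsever, Fercoq and Cevher \cite{Yurt19} take $\lambda_k=\Theta(\sqrt k)$, impose an explicit bound on the multipliers, and require either that $\sigma_k=\mathcal O(1/\sqrt k)$ or that $\sigma_k\le\lambda_0$ pass a test involving the current residual. Their second, more permissive rule performs markedly better in their experiments.

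Recently, Wang, Pong and Woodstock \cite{WPW26} developed a CG+AL method for
\begin{equation}\label{problem}
\min_{\bx\in\R^n}\ f(\bx)+h(\bx)\quad\mbox{s.t.}\quad \bg(\bx):=[g_1(\bx)\ \cdots\ g_m(\bx)]^T\le\bm0,
\end{equation}
where $f$ and the $g_i$ are smooth and convex, and $h$ is a convex function with an LMO. They let $\lambda_k\to\infty$ and require $\sigma_k\le\lambda_k$ and $\sum_k\sigma_k<\infty$. The first condition keeps the multipliers nonnegative and would still allow the classical step. The second bounds in advance the total distance that the multipliers can travel. The wide gap between the two conditions suggests the following questions.
\begin{enumerate}[\rm (i)]
\item Does the dual stepsize have to diminish at all?
\item If not, how large can it be? In particular, is $\sigma_k=\lambda_k$ admissible?
\end{enumerate}
We answer both questions, for both primal stepsize rules of \cite{WPW26}. The deciding quantity is the ratio $\theta_k:=\sigma_k/\lambda_k$.
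\begin{enumerate}[\rm (i)]
\item If $\theta_k\to0$, then the multipliers are bounded, and the objective error and the constraint violation of the last iterate vanish. With open-loop stepsizes $\alpha_k$, both are $\mathcal O(\sqrt{\theta_k}+\alpha_k\lambda_k+1/\lambda_k)$. For $\lambda_k=(k+1)^\tau$ and $\sigma_k=(k+1)^s$, this extends the admissible range from $s<-1$ to $s<\tau$. We know of no earlier convergence result for a single-loop CG+AL method on general convex sets with a prescribed nonvanishing dual stepsize.
\item If $\theta_k\to\theta>0$, then the method fails on some problem with linear $f$ and $\bg$. With open-loop stepsizes, it can start at a solution and converge to a feasible point that is not optimal, although the multipliers are bounded and every LMO call has a unique answer. Thus neither the classical step nor any fixed fraction of it is admissible.
\end{enumerate}
Compared with the rates in \cite{WPW26}, our positive results additionally assume a Slater point, Lipschitz continuity of $h$ on its domain (automatic for indicator functions), and that the parameters vary gradually.

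Several earlier ideas enter the proofs. We view CG steps as dual subgradient steps, following Bach \cite{Bach15}, and the penalty term as a look-ahead in the multiplier, as in \cite{RLJ25}. Our energy function combines a primal and a dual gap, as in \cite{HL17,Gidel18}, and is built from averaged linearizations, as in \cite{Nest18}. The counterexamples are obtained by prescribing a trajectory and fitting a convex problem to it. This strategy was used for the heavy-ball method in \cite{GTD23} and for the CG method in \cite{BCP22}; in the latter, the iterates oscillate but the function values do converge to the optimal value.

Section~\ref{sec-pre} collects the assumptions and some facts on the AL function. Section~\ref{sec-alg} recalls the algorithm and states the threshold theorem. Sufficiency is proved in Section~\ref{sec-con} and necessity in Section~\ref{sec-non}.

\section{Notation and preliminaries}\label{sec-pre}

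Vectors are in boldface, $\|\cdot\|$ is the Euclidean norm, and inequalities, maxima and the positive part $[\cdot]_+$ act componentwise. The indicator function of a set $\cC$ is ${\rm Ind}_\cC$. The letters $C$ and $c$ denote positive constants that do not depend on the iteration counter and may change from line to line. We call a positive sequence $\{q_k\}$ \emph{regular} if $q_{k+1}/q_k=1+\mathcal O(1/k)$. Sums, products and real powers of regular sequences are regular.

\begin{assumption}[Assumptions on \eqref{problem}]\label{assu-fun}
\begin{enumerate}[\rm (i)]
\item The function $h$ is proper, closed and convex, $\dom h$ is bounded, and $h$ is Lipschitz continuous on $\dom h$.
\item The functions $f,g_1,\dots,g_m:\R^n\to\R$ are convex and differentiable. On $\dom h$, their gradients are Lipschitz with positive moduli $L_f,L_{g_1},\dots,L_{g_m}$, and $\|\nabla g_i\|\le B_i$ for some $B_i>0$.
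\item There are $\hat\bx\in\dom h$ and $\xi>0$ with $g_i(\hat\bx)\le-\xi$ for all $i$.
\end{enumerate}
\end{assumption}

Under this assumption, \eqref{problem} has a solution $\bx^*$ and a Lagrange multiplier $\bz^*\ge\bm0$. Let $L^*$ be the optimal value, and set
\[
\ell(\bx,\by):=f(\bx)+h(\bx)+\langle\by,\bg(\bx)\rangle-L^*,\qquad
\err(\bx):=\max\{|f(\bx)+h(\bx)-L^*|,\ \|[\bg(\bx)]_+\|\}.
\]
For all $\bx\in\dom h$ and $\by\ge\bm0$, we then have
\begin{equation}\label{saddle}
\ell(\bx,\bz^*)\ge0,\qquad \ell(\bx^*,\by)\le0,\qquad \ell(\hat\bx,\by)\le C-\xi\|\by\|.
\end{equation}

\subsection{The augmented Lagrangian function}

For $\lambda>0$ and $\bz\ge\bm0$, the AL function is $\cL_\lambda(\bx,\bz):=f(\bx)+h(\bx)+\Psi_\lambda(\bx,\bz)$, where
\[
\Psi_\lambda(\bx,\bz):=\frac1{2\lambda}\big(\|[\bz+\lambda\bg(\bx)]_+\|^2-\|\bz\|^2\big).
\]
Its smooth part $F_\lambda:=f+\Psi_\lambda$ has gradient $\nabla_\bx F_\lambda(\bx,\bz)=\nabla f(\bx)+\sum_i[z_i+\lambda g_i(\bx)]_+\nabla g_i(\bx)$. By \cite[Lemma~2.1(iv)]{WPW26}, for $\bx,\bx'\in\dom h$ we have $\|\nabla_\bx F_\lambda(\bx,\bz)-\nabla_\bx F_\lambda(\bx',\bz)\|\le L_\lambda(\bx,\bz)\|\bx-\bx'\|$, where
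\begin{equation}\label{lip}
L_\lambda(\bx,\bz):=L_f+\sum_{i=1}^m\big(\lambda B_i^2+L_{g_i}[z_i+\lambda g_i(\bx)]_+\big).
\end{equation}
The following facts are standard; item (iv) is essentially \cite[Theorem~3.1]{WPW26}.

\begin{lemma}\label{lem-AL}
Suppose that Assumption~\ref{assu-fun} holds. Let $\bx\in\dom h$, $\bz\ge\bm0$ and $\lambda>0$, and put $\by:=[\bz+\lambda\bg(\bx)]_+$ and $\br:=(\by-\bz)/\lambda=\max\{-\bz/\lambda,\bg(\bx)\}$.
\begin{enumerate}[\rm (i)]
\item $\br\ge\bg(\bx)$, $\|\br\|\le\|\bg(\bx)\|\le C$, and $\langle\by,\br\rangle=\langle\by,\bg(\bx)\rangle$.
\item The following minimum and maximum are attained at $\br$ and $\by$, respectively:
\[
\Psi_\lambda(\bx,\bz)=\min_{\br'\ge\bg(\bx)}\Big\{\langle\bz,\br'\rangle+\frac\lambda2\|\br'\|^2\Big\}
=\max_{\by'\ge\bm0}\Big\{\langle\by',\bg(\bx)\rangle-\frac{\|\by'-\bz\|^2}{2\lambda}\Big\}.
\]
\item If $0<\sigma\le\lambda\le\lambda'$, then $0\le\Psi_{\lambda'}(\bx,\bz+\sigma\br)-\Psi_\lambda(\bx,\bz)\le(\sigma+\frac{\lambda'-\lambda}2)\|\br\|^2$.
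\item Let $t:=\cL_\lambda(\bx,\bz)-L^*$. Uniformly for $\bz$ in a bounded set, $t\ge-C/\lambda$ and $\err(\bx)\le C([t]_++1/\lambda)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Items (i) and (ii) are checked one coordinate at a time. For (iii), apply (ii) to $\Psi_{\lambda'}(\bx,\bz+\sigma\br)$ with the trial points $\by$ and $\br$. For (iv), note that (ii) gives $\ell(\bx,\by')\le t+C/\lambda$ for bounded $\by'\ge\bm0$. Taking $\by'=\bm0$ bounds $f(\bx)+h(\bx)-L^*$ from above. Taking $\by'=\bz^*+\bm e$ and maximizing over $\bm e\ge\bm0$ with $\|\bm e\|\le1$ gives $\|[\bg(\bx)]_+\|\le t+C/\lambda$, by \eqref{saddle}. Finally, \eqref{saddle} gives $f(\bx)+h(\bx)-L^*\ge-\|\bz^*\|\|[\bg(\bx)]_+\|$.
\end{proof}

\section{The single-loop method with large dual stepsizes}\label{sec-alg}

Algorithm~\ref{alg} is the method of \cite{WPW26}, without the requirement that $\{\sigma_k\}$ be summable.

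\begin{algorithm}[h]
\caption{The CG+AL method of \cite{WPW26} for \eqref{problem}}\label{alg}
Choose $\bx^0\in\dom h$ and $\bz^0\ge\bm0$. For $k=0,1,\dots$, compute
\begin{align*}
&\bv^k\in\mathop{\rm Arg\,min}_{\bv}\ \langle\nabla_\bx F_{\lambda_k}(\bx^k,\bz^k),\bv\rangle+h(\bv),\\
&\bx^{k+1}=\bx^k+\alpha_k(\bv^k-\bx^k),\\
&\bz^{k+1}=\bz^k+\sigma_k\max\{-\bz^k/\lambda_k,\ \bg(\bx^{k+1})\}.
\end{align*}
\end{algorithm}

Let $G_k:=\langle\nabla_\bx F_{\lambda_k}(\bx^k,\bz^k),\bx^k-\bv^k\rangle+h(\bx^k)-h(\bv^k)\ge0$ and $L_k:=L_{\lambda_k}(\bx^k,\bz^k)$.

\begin{assumption}[Parameters of Algorithm~\ref{alg}]\label{assu-par}
The sequence $\{\lambda_k\}$ is regular and nondecreasing, and $\lambda_k=\Theta(k^\tau)$ with $\tau\in(0,1)$. The sequence $\{\sigma_k\}$ is regular, $\theta_k:=\sigma_k/\lambda_k\le1$, and $\theta:=\lim_k\theta_k$ exists. The primal stepsize follows one of two rules.
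\begin{enumerate}
\item[\rm (OL)] The sequence $\{\alpha_k\}\subset(0,1]$ is regular, and $\alpha_k=\Theta(k^{-p})$ with $p\in(\tau,1)$.
\item[\rm (SS)] $\alpha_k=\min\{1,G_k/(L_k\|\bv^k-\bx^k\|^2)\}$, with $\alpha_k=0$ if $\bv^k=\bx^k$.
\end{enumerate}
\end{assumption}

Our main result combines Theorems~\ref{thm-ol}, \ref{thm-ss}, \ref{thm-ol-fail} and \ref{thm-ss-fail} below.

\begin{theorem}[Threshold for the dual stepsize]\label{thm-main}
Fix parameters satisfying Assumption~\ref{assu-par}, with either stepsize rule. Then $\err(\bx^k)\to0$ for every problem satisfying Assumption~\ref{assu-fun} and every sequence generated by Algorithm~\ref{alg} if and only if $\theta=0$.
\end{theorem}

We will use the multiplier estimates before and after the primal step, and the corresponding residuals:
\[
\tilde\by^k:=[\bz^k+\lambda_k\bg(\bx^k)]_+,\quad \by^k:=[\bz^k+\lambda_k\bg(\bx^{k+1})]_+,\quad
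\tilde\br^k:=\frac{\tilde\by^k-\bz^k}{\lambda_k},\quad \br^k:=\frac{\by^k-\bz^k}{\lambda_k}.
\]
In this notation, the multiplier update reads
\begin{equation}\label{z-avg}
\bz^{k+1}=\bz^k+\sigma_k\br^k=(1-\theta_k)\bz^k+\theta_k\by^k\ge\bm0.
\end{equation}
We also set
\[
t_k:=\cL_{\lambda_k}(\bx^k,\bz^k)-L^*,\quad P_k:=\ell(\bx^{k+1},\by^k),\quad \pi_k:=\frac{\lambda_k}2\|\br^k\|^2,\quad \hat\sigma_k:=\sigma_k+\frac{\lambda_{k+1}-\lambda_k}2.
\]
Lemma~\ref{lem-AL}(ii) and (iii) give $\cL_{\lambda_k}(\bx^{k+1},\bz^k)-L^*=P_k-\pi_k$, and
\begin{equation}\label{t-P}
\ell(\bx^k,\by^k)\le t_k+\pi_k,\qquad P_k-\pi_k\le t_{k+1}\le P_k-\pi_k+\hat\sigma_k\|\br^k\|^2.
\end{equation}

\begin{remark}[Why the ratio matters]
This remark is only motivation. Suppose that $f$ and $\bg$ are affine and that the positive parts are inactive. Eliminating $\bx^k$ gives
\[
\bz^{k+1}=\bz^k+(1-\alpha_k)\frac{\sigma_k}{\sigma_{k-1}}(\bz^k-\bz^{k-1})+\sigma_k\alpha_k\,\bg(\bv^k),
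\]
where $\bg(\bv^k)$ is a supergradient of the dual function at $\bz^k+\frac{\lambda_k}{\sigma_{k-1}}(\bz^k-\bz^{k-1})$. So the multipliers follow an inertial method that has very little friction and looks about $1/\theta_k$ steps ahead. The jumps of $\bv^k$ can feed energy into this motion, much as oracle errors accumulate in accelerated methods \cite{DGN14}. The look-ahead removes energy, like Hessian-driven damping \cite{AABR02}. Theorem~\ref{thm-main} says that damping always prevails precisely when the look-ahead tends to infinity.
\end{remark}

\section{Convergence analysis when $\theta=0$}\label{sec-con}

\subsection{Open-loop stepsize}

Throughout this subsection, Assumptions~\ref{assu-fun} and \ref{assu-par} hold with rule (OL) and $\theta=0$. For large $k$, define
\[
a_k:=\frac{\alpha_k}{1-\alpha_k},\qquad \beta_k:=2\theta_k+a_k,\qquad \varrho_k:=\frac{\beta_k}{a_k}\ge1,\qquad
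\mu_k:=\lambda_k-\frac{\sigma_k}{\beta_k}=\lambda_k\frac{\theta_k+a_k}{\beta_k}.
\]
These sequences are regular, and
\[
\lambda_k/2\le\mu_k\le\lambda_k,\qquad \beta_k\to0,\qquad a_k\lambda_k\to0,\qquad ka_k\to\infty.
\]
Fix $k_0$ such that $\alpha_k<1$ and $\beta_k\le1/2$ for $k\ge k_0$.

Let $N_k$ be the function obtained from $\ell(\cdot,\by^k)$ by replacing $f$ and $\bg$ with their linearizations at $\bx^{k+1}$, and let $\omega_k:=-\min N_k$. Then $N_k\le\ell(\cdot,\by^k)$ and $N_k(\bx^{k+1})=P_k$. We average these objects at rate $\beta_k$, which is at least twice the rate in \eqref{z-avg}:
\[
(M_{k+1},\bar\by^{k+1},\Delta_{k+1}):=(1-\beta_k)(M_k,\bar\by^k,\Delta_k)+\beta_k(N_k,\by^k,\omega_k)\qquad(k\ge k_0),
\]
starting from $(M_{k_0},\bar\by^{k_0},\Delta_{k_0}):=(N_{k_0},\by^{k_0},\omega_{k_0})$. Next, let
\[
\bu^k:=\bar\by^k-\bz^k,\quad \bar\br^k:=\bu^k/\mu_k,\quad \bd^k:=\br^k-\bar\br^k,\quad E_k:=t_k-M_k(\bx^k),\quad J_k:=P_k-M_k(\bx^{k+1}).
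\]
Our energy is
\begin{equation}\label{def-H}
H_k:=\Delta_k+K_k,\qquad\mbox{where}\quad K_k:=\varrho_kE_k+(1+\varrho_k)\frac{\|\bu^k\|^2}{2\mu_k}.
\end{equation}
In the next two proofs, symbols written without an index carry the index $k$.

\begin{lemma}[Properties of the averaged quantities]\label{lem-basic}
There is $C_0>0$ such that the following hold for $k\ge k_0$, with $e_k:=C_0a_k(\lambda_k+\|\bz^k\|)$.
\begin{enumerate}[\rm (i)]
\item $\omega_k\ge0$, $\|\by^k\|\le C(1+\omega_k)$, and $N_k(\bv^k)\le-\omega_k+e_k$.
\item $\Delta_k\ge0$, $\|\bar\by^k\|\le C(1+\Delta_k)$, $-\Delta_k\le M_k\le\ell(\cdot,\bar\by^k)$, and $N_k-M_k$ is affine on $\dom h$.
\item $\bu^{k+1}=\mu_k(\bar\br^k+\beta_k\bd^k)$ and $\|\bu^k\|\le C\lambda_k$.
\item Both summands of $K_k$ are at most $2K_k$ in absolute value; in particular, $K_k\ge0$. Moreover, $\lambda_k\|\tilde\br^k\|^2\le CK_k/\varrho_k$.
\item $J_k^0:=J_k-(\sigma_k/\beta_k)\|\br^k\|^2-\mu_k\langle\bd^k,\br^k\rangle\ge0$.
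\end{enumerate}
\end{lemma}
\begin{proof}
The first two claims of (i) follow from \eqref{saddle} upon evaluating $N$ at $\bx^*$ and $\hat\bx$. The affine part of $N$ has slope $\nabla_\bx F_\lambda(\bx^{k+1},\bz)$. By \eqref{lip}, this is within $C\alpha(\lambda+\|\bz\|)$ of the slope defining $\bv^k$. As $\dom h$ is bounded, the third claim follows. Item (ii) follows by averaging, because $\ell$ is affine in its second argument.

By \eqref{z-avg}, $\bu^{k+1}=\bu+\beta(\lambda\br-\bu)-\sigma\br=(1-\beta)\bu+\beta\mu\br$. This is the identity in (iii). The bound follows by induction, since $\|\br\|\le C$ and $\{\lambda_k\}$ is nondecreasing.

For (iv), item (ii) and Lemma~\ref{lem-AL}(i) and (ii) yield
\[
E\ge\Psi_\lambda(\bx^k,\bz)-\langle\bar\by,\bg(\bx^k)\rangle\ge\frac\lambda2\|\tilde\br\|^2-\langle\bu,\tilde\br\rangle
\ge\max\Big\{-\frac{\|\bu\|^2}{2\lambda},\ \frac\lambda4\|\tilde\br\|^2-\frac{\|\bu\|^2}\lambda\Big\}.
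\]
Since $\varrho/\lambda=(1+\varrho)/(2\mu)$, the first lower bound shows that $\varrho E$ is at least $-1/2$ times the second summand of $K$. This proves the first claim, and the second lower bound then gives the other.

Finally, $J\ge\langle\by-\bar\by,\bg(\bx^{k+1})\rangle\ge\langle\by-\bar\by,\br\rangle$ by (ii) and Lemma~\ref{lem-AL}(i). Since $\by-\bar\by=\lambda\br-\mu\bar\br=(\sigma/\beta)\br+\mu\bd$, we obtain (v).
\end{proof}

The analysis rests on three inequalities. The first shows that the energy is nearly nonincreasing: its error term carries the small factor $\beta_k$. The other two control the energy by the quantity that it dissipates. Define
\[
\cD_k:=\beta_k\varrho_k(J_k^0+\mu_k\|\bd^k\|^2)\ge0,\qquad W_k:=t_k+\frac{1-\beta_k}{\varrho_k}\Delta_k,\qquad Y_k:=\langle\bz^k,\bar\br^k\rangle.
\]

\begin{lemma}[Three difference inequalities]\label{lem-three}
There is $c_0>0$ such that, for all large $k$,
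\begin{align}
H_{k+1}+\tfrac12\cD_k+\sigma_k\|\br^k\|^2&\le(1+C/k)H_k+2\beta_ke_k,\label{ineq-H}\\
W_{k+1}+a_k(t_{k+1}+c_0H_{k+1})&\le W_k+3\sigma_k\|\br^k\|^2+\cD_k/\varrho_k+a_ke_k,\label{ineq-W}\\
\sigma_k\|\br^k\|^2&\le2(Y_{k+1}-Y_k)+\frac{\cD_k}{\varrho_k}+3\|\bz^{k+1}\|\sqrt{\frac{a_k\cD_k}{\lambda_k}}+\frac Ck|Y_{k+1}|.\label{ineq-Y}
\end{align}
\end{lemma}
\begin{proof}
{\bf Step 1: proof of \eqref{ineq-H}.} We have $(1+a)\bx^{k+1}=\bx^k+a\bv^k$, and $N-M$ is affine. Thus \eqref{t-P} and Lemma~\ref{lem-basic}(i) and (ii) give
\[
(1+a)J\le E+\pi+a(\Delta-\omega+e).
\]
Also, $M_{k+1}(\bx^{k+1})=P-(1-\beta)J$, so \eqref{t-P} gives
\begin{equation}\label{E-next}
E_{k+1}\le(1-\beta)J-\pi+\hat\sigma\|\br\|^2.
\end{equation}
Add these two inequalities and multiply by $\varrho$. Using $\beta(\Delta-\omega)=\Delta-\Delta_{k+1}$, we get
\[
\Delta_{k+1}+\varrho E_{k+1}\le\Delta+\varrho E-\beta(1+\varrho)J+\varrho\hat\sigma\|\br\|^2+\beta e.
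\]
By Lemma~\ref{lem-basic}(iii), $(\|\bu^{k+1}\|^2-\|\bu\|^2)/(2\mu)=\beta\mu(\langle\bar\br,\bd\rangle+\frac\beta2\|\bd\|^2)$. Add $1+\varrho$ times this identity, and substitute for $J$ from Lemma~\ref{lem-basic}(v). With $K':=\varrho E_{k+1}+(1+\varrho)\|\bu^{k+1}\|^2/(2\mu)$, the result is
\[
\Delta_{k+1}+K'\le H-\beta(1+\varrho)\big(J^0+\mu(1-\tfrac\beta2)\|\bd\|^2\big)-\sigma\|\br\|^2+\varrho(\hat\sigma-\sigma)\|\br\|^2+\beta e.
\]
The second term on the right is at most $-\frac34\cD$. By regularity and Lemma~\ref{lem-basic}(iv),
\[
K'=(1+\mathcal O(1/k))K_{k+1},\qquad
\varrho(\hat\sigma-\sigma)\|\br\|^2\le\frac Ck\varrho\mu(\|\bar\br\|^2+\|\bd\|^2)\le\frac Ck\Big(K+\frac\cD\beta\Big).
\]
Since $k\beta_k\to\infty$, we obtain \eqref{ineq-H}.

{\bf Step 2: proof of \eqref{ineq-W}.} Convexity of $N$ gives $(1+a)P\le t+\pi-a\omega+ae$. By \eqref{t-P}, it follows that
\[
(1+a)t_{k+1}\le t-a\omega+ae+\big((1+a)\hat\sigma-a\lambda/2\big)\|\br\|^2.
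\]
As $\lambda_{k+1}-\lambda_k=o(a_k\lambda_k)$ and $\beta\lambda=2\sigma+a\lambda$, the last coefficient is eventually at most $2\sigma-a\lambda/4\le3\sigma-\beta\lambda/4$. Let $b_k:=(1-\beta_k)/\varrho_k$. Then $a\omega=a\Delta_{k+1}+b(\Delta_{k+1}-\Delta)$, and $b_{k+1}-b_k=\mathcal O(1/k)$ is eventually at most $a/2$. Hence
\begin{equation}\label{W-pre}
W_{k+1}+at_{k+1}+\tfrac12a\Delta_{k+1}+\tfrac14\beta\lambda\|\br\|^2\le W+3\sigma\|\br\|^2+ae.
\end{equation}
On the other hand, \eqref{E-next} and Lemma~\ref{lem-basic}(iii) and (v) show that
\[
aK_{k+1}\le2aK'\le C\beta(J^0+\lambda\|\bd\|^2+\lambda\|\br\|^2)\le C(\cD/\varrho+\beta\lambda\|\br\|^2).
\]
Adding $\cD/\varrho$ to both sides of \eqref{W-pre} now proves \eqref{ineq-W}.

{\bf Step 3: proof of \eqref{ineq-Y}.} By Lemma~\ref{lem-basic}(iii) and \eqref{z-avg},
\[
(\mu_{k+1}/\mu_k)Y_{k+1}=Y+\sigma\langle\br,\bar\br\rangle+\beta\langle\bz^{k+1},\bd\rangle.
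\]
It remains to use $\|\br\|^2\le2\langle\br,\bar\br\rangle+\|\bd\|^2$, together with $\sigma\|\bd\|^2\le\beta\mu\|\bd\|^2\le\cD/\varrho$ and $\beta^2\|\bd\|^2\le2a\cD/\lambda$.
\end{proof}

The errors $\beta_ke_k$ need not be summable, so \eqref{ineq-H} alone does not bound the energy. We instead show that the energy and the multiplier cannot keep setting new records.

\begin{proposition}[Boundedness]\label{prop-bdd}
The sequences $\{H_k\}$ and $\{\bz^k\}$ are bounded.
\end{proposition}
\begin{proof}
Let $A\ge1$ and $R\ge8$ be numbers to be fixed later; the constants $C$ below do not depend on them. Suppose that $S_j:=\max\{H_j,A\|\bz^j\|\}$ is unbounded. We let $k\to\infty$ along indices for which
\[
S:=S_k=\max_{k_0\le j\le k}S_j\to\infty.
\]
All $o(\cdot)$ terms refer to this limit, with $A$ and $R$ fixed. Set
\[
w:=\min\{1,\ 1/\varrho_k+S/\lambda_k\},\qquad l:=\lceil Rw/a_k\rceil,\qquad I:=\{k-l,\dots,k-1\}.
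\]
Then $w\ge1/\varrho_k$, $l\ge R/\beta_k$ and $l=o(k)$. Hence every regular sequence is constant on $I\cup\{k\}$ up to a factor $1+o(1)$, and $\sum_Ia_j=(R+o(1))w$.

{\bf Step 1: estimates on the window $I$.} Since $w\beta_k\lambda_k\le a_k\lambda_k+\beta_kS$, we have
\[
\sum_I(H_j/j+\beta_je_j)\le o(S)+CRw\beta_k(\lambda_k+S)=o(S).
\]
Therefore \eqref{ineq-H} gives
\begin{equation}\label{win-1}
H_{j'}\le H_j+o(S)\quad(k-l\le j\le j'\le k),\qquad \sum_I\big(\tfrac12\cD_j+\sigma_j\|\br^j\|^2\big)\le2S.
\end{equation}
Let $j\in I\cup\{k\}$. Lemma~\ref{lem-basic}(ii) and (iii) give $\|\bu^j\|\le C\min\{\lambda_j,S\}$, so $|Y_j|\le CwS$. Lemma~\ref{lem-basic}(iv) gives $\lambda_j\|\tilde\br^j\|^2\le CwS$, and so
\[
|\langle\bz^j,\tilde\br^j\rangle|\le\min\{CS,\ S^2/\lambda_j+\lambda_j\|\tilde\br^j\|^2\}\le CwS.
\]
Thus $|\Psi_{\lambda_j}(\bx^j,\bz^j)|\le CwS$ by Lemma~\ref{lem-AL}(ii). The Lipschitz function $f+h$ changes by at most $CRw=o(wS)$ over the window. We conclude that
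\begin{equation}\label{win-2}
W_{k-l}-W_k\le CwS.
\end{equation}
We also claim that
\begin{equation}\label{win-3}
\sum_I\sigma_j\|\br^j\|^2\le C\sqrt R\,wS.
\end{equation}
If $w=1$, this is contained in \eqref{win-1}. Otherwise $S/\lambda_k\le w$. Summing \eqref{ineq-Y} and using \eqref{win-1} and the Cauchy--Schwarz inequality then bounds the sum by $CwS+CS\sqrt{RwS/\lambda_k}$, which proves \eqref{win-3}.

Next, let
\[
\chi_j:=\frac{\|\bz^{j+1}\|^2-\|\bz^j\|^2}{2\sigma_j}=\tfrac12\langle\br^j,\bz^j+\bz^{j+1}\rangle,\qquad\mbox{so that}\quad|\chi_j|\le CS/A\quad(j\in I).
\]
By \eqref{t-P}, \eqref{z-avg} and the convexity of $\|\cdot\|^2$,
\[
t_{j+1}\ge-C+(\|\by^j\|^2-\|\bz^j\|^2)/(2\lambda_j)\ge-C+\chi_j.
\]
Now sum \eqref{ineq-W} over $I$. Using \eqref{win-1}--\eqref{win-3} and $\sum_Ia_j(e_j+C)=o(wS)$, we obtain
\begin{equation}\label{win-4}
c_0\sum_Ia_jH_{j+1}\le C\sqrt R\,wS-\sum_Ia_j\chi_j.
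\end{equation}

{\bf Step 2: the case $S=H_k$.} Here \eqref{win-1} gives $H_{j+1}\ge S-o(S)$ for $j\in I$. Dividing \eqref{win-4} by $RwS$ yields $c_0\le C/\sqrt R+C/A+o(1)$. We fix $A$ with $C/A\le c_0/3$ and require $C/\sqrt R\le c_0/3$. Then this case cannot occur for large $k$.

{\bf Step 3: the case $S=A\|\bz^k\|$.} Here $\|\bz^k\|\ge\|\bz^j\|$ for all $j\in I$, so $\sum_I\sigma_j\chi_j\ge0$. Since $a_j=(1+o(1))(a_k/\sigma_k)\sigma_j$, we get $\sum_Ia_j\chi_j\ge-o(wS)$. By \eqref{win-4}, some $j$ in the first half of $I$ has $H_{j+1}\le CS/\sqrt R$. By \eqref{win-1},
\[
\Delta_j\le H_j\le CS/\sqrt R\qquad(k-l/4\le j\le k).
\]
Let $I'$ consist of the last $l':=\lceil1/\beta_k\rceil\le l/4$ indices of $I$. Since $\beta_j\omega_j=\beta_j\Delta_j+\Delta_{j+1}-\Delta_j$, we have $\sum_{I'}\beta_j\omega_j\le CS/\sqrt R$. By Lemma~\ref{lem-basic}(i), the mean of $\|\by^j\|$ over $I'$ is therefore at most $C+CS/\sqrt R$.

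Moreover, $\sum_{I'}\theta_j\le\frac12+o(1)$. Unrolling \eqref{z-avg} thus gives a convex combination
\[
\bz^k=\Big(1-\sum_{I'}q_j\Big)\bz^{k-l'}+\sum_{I'}q_j\by^j\qquad\mbox{with}\quad\theta_k/3\le q_j\le2\theta_k.
\]
As $\|\bz^{k-l'}\|\le\|\bz^k\|$, it follows that $\|\bz^k\|$ is at most six times the mean of $\|\by^j\|$ over $I'$. Hence $S/A\le C+CS/\sqrt R$. If $R$ is fixed with $\sqrt R\ge2CA$, this contradicts $S\to\infty$.
\end{proof}

\begin{theorem}[Convergence and rate: open-loop stepsize]\label{thm-ol}
Suppose that Assumptions~\ref{assu-fun} and \ref{assu-par} hold with rule {\rm (OL)} and $\theta=0$. Then $\{\bz^k\}$ is bounded and
\[
\err(\bx^k)=\mathcal O\big(\sqrt{\sigma_k/\lambda_k}+\alpha_k\lambda_k+1/\lambda_k\big).
\]
\end{theorem}
\begin{proof}
Let $\delta_k:=\sqrt{\theta_k}+a_k\lambda_k+1/\lambda_k$ and $\epsilon_k:=1/\varrho_k+1/(\lambda_k\delta_k)\le2$. Both sequences are regular, and $\beta_k\le2\delta_k^2$. By Proposition~\ref{prop-bdd} and Lemmas~\ref{lem-AL}(iv) and \ref{lem-basic}(ii),
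\[
|Y_k|\le C/\lambda_k,\qquad t_k\ge-C/\lambda_k,\qquad e_k\le Ca_k\lambda_k.
\]
Substitute \eqref{ineq-Y} into \eqref{ineq-W} and use $\sqrt{a_k\cD_k/\lambda_k}\le a_k\delta_k+\cD_k/(\lambda_k\delta_k)$. For some $C_1>0$, this gives
\begin{equation}\label{rate-1}
W_{k+1}-6Y_{k+1}+a_k(t_{k+1}+c_0H_{k+1})\le W_k-6Y_k+C_1\epsilon_k\cD_k+Ca_k\delta_k.
\end{equation}
Define $U_k:=W_k-6Y_k+2C_1\epsilon_kH_k+C_2/\lambda_k$. For $C_2$ large enough,
\begin{equation}\label{rate-2}
[t_k]_++2C_1\epsilon_kH_k\le U_k\le[t_k]_++CH_k+C/\lambda_k.
\end{equation}
Add $2C_1\epsilon_k$ times \eqref{ineq-H} to \eqref{rate-1}, which cancels $\cD_k$. The new error satisfies
\[
\epsilon_k\beta_ke_k\le Ca_k(a_k\lambda_k+\beta_k/\delta_k)\le Ca_k\delta_k,
\]
and $2C_1(\epsilon_{k+1}-\epsilon_k)\le c_0a_k/2$ for large $k$. Using the lower bounds on $t_{k+1}$ and $U_k$, we get
\[
U_{k+1}+a_k\big([t_{k+1}]_++\tfrac12c_0H_{k+1}\big)\le(1+C/k)U_k+Ca_k\delta_k.
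\]
The upper bound in \eqref{rate-2} turns this into $(1+ca_k)U_{k+1}\le(1+C/k)U_k+Ca_k\delta_k$. Since $\{\delta_k\}$ is regular and $ka_k\to\infty$, it follows that, for large $k$,
\[
U_{k+1}/\delta_{k+1}\le(1-ca_k)U_k/\delta_k+Ca_k.
\]
Hence $\{U_k/\delta_k\}$ is bounded. The theorem follows from \eqref{rate-2} and Lemma~\ref{lem-AL}(iv).
\end{proof}

\subsection{The short stepsize}

The short stepsize grows with the gap $G_k$, which allows a more direct argument. By \eqref{lip} and the descent lemma (see \cite[Lemma~3.3]{WPW26}), rule (SS) guarantees
\begin{equation}\label{ss-descent}
\cL_{\lambda_k}(\bx^{k+1},\bz^k)\le\cL_{\lambda_k}(\bx^k,\bz^k)-\tfrac12\alpha_kG_k.
\end{equation}
Since $L_k\ge c\lambda_k$, and both $L_k$ and $G_k$ are at most $C(\lambda_k+\|\tilde\by^k\|)$, the rule also gives
\begin{equation}\label{ss-lower}
\alpha_kG_k\ge c\lambda_k\|\bx^{k+1}-\bx^k\|^2,\qquad \alpha_kG_k\ge cG_k^2/(\lambda_k+\|\tilde\by^k\|).
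\end{equation}
By convexity, $G_k\ge\ell(\bx^k,\tilde\by^k)-\ell(\bx,\tilde\by^k)$ for every $\bx\in\dom h$. Taking $\bx=\bx^*$ and $\bx=\hat\bx$, we obtain
\begin{equation}\label{ss-gap}
G_k\ge[t_k]_+,\qquad G_k\ge\langle\tilde\by^k,\bg(\bx^k)\rangle+\xi\|\tilde\by^k\|-C.
\end{equation}

\begin{proposition}[Boundedness]\label{prop-bdd-ss}
Suppose that Assumptions~\ref{assu-fun} and \ref{assu-par} hold with rule {\rm (SS)} and $\theta=0$. Then $\{\bz^k\}$, $\{\tilde\by^k\}$ and $\{\by^k\}$ are bounded.
\end{proposition}
\begin{proof}
By \eqref{ss-descent}, the Lipschitz continuity of $f+h$, and the first bound in \eqref{ss-lower},
\begin{equation}\label{ss-y}
\|\by^k\|^2-\|\tilde\by^k\|^2\le-\lambda_k\alpha_kG_k+C\lambda_k\|\bx^{k+1}-\bx^k\|\le-\tfrac12\lambda_k\alpha_kG_k+C.
\end{equation}
Let $S\ge\max\{\|\tilde\by^k\|,\|\bz^k\|,S_0\}$, where $S_0$ is a large constant, and let $\Lambda:=\min\{\lambda_k,S\}$. We claim that $\|\by^k\|^2\le S^2-cS\Lambda+C$, with constants independent of $S$. There are three cases.
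\begin{enumerate}[\rm (I)]
\item If $\|\tilde\by^k\|\le S/2$, the claim is immediate from \eqref{ss-y}.
\item Suppose that $\|\tilde\by^k\|>S/2$ and $\langle\tilde\by^k,\bg(\bx^k)\rangle\le-\xi\|\tilde\by^k\|/2$. By Lemma~\ref{lem-AL}(i),
$S^2\ge\|\tilde\by^k-\lambda_k\tilde\br^k\|^2\ge\|\tilde\by^k\|^2+\xi\lambda_kS/2$, and \eqref{ss-y} gives the claim.
\item Otherwise, \eqref{ss-gap} gives $G_k\ge\xi S/4-C\ge\xi S/8$. By \eqref{ss-lower}, $\lambda_k\alpha_kG_k\ge c\lambda_kS^2/(\lambda_k+S)\ge cS\Lambda/2$, and \eqref{ss-y} again gives the claim.
\end{enumerate}
For large $S_0$, the claim implies $\|\by^k\|\le S-c\Lambda$. Hence $\|\bz^{k+1}\|\le S$ by \eqref{z-avg}, and $\|\by^k-\bz^k\|\le\min\{C\lambda_k,2S\}\le C\Lambda$.

Let $\kappa_k:=(\sigma_k+\lambda_{k+1}-\lambda_k)/\lambda_k$, which tends to zero. Since $\bg(\bx^{k+1})\le\br^k$,
\[
\bm0\le\tilde\by^{k+1}\le[\bz^{k+1}+\lambda_{k+1}\br^k]_+=[\by^k+\kappa_k(\by^k-\bz^k)]_+.
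\]
So $\|\tilde\by^{k+1}\|\le S-c\Lambda+C\kappa_k\Lambda\le S$ for all $k$ beyond an index that does not depend on $S$. Induction from that index completes the proof.
\end{proof}

\begin{theorem}[Convergence and rate: short stepsize]\label{thm-ss}
Suppose that Assumptions~\ref{assu-fun} and \ref{assu-par} hold with rule {\rm (SS)} and $\theta=0$. Then $\err(\bx^k)\to0$. If $\theta_k=\mathcal O(k^{-\vartheta})$ for some $\vartheta>0$, then $\err(\bx^k)=\mathcal O(k^{-\nu})$ with $\nu:=\min\{\tau,1-\tau,\vartheta/2\}$.
\end{theorem}
\begin{proof}
Proposition~\ref{prop-bdd-ss} gives $\|\br^k\|\le C/\lambda_k$. Combining \eqref{t-P} with \eqref{ss-descent}--\eqref{ss-gap}, we get
\[
t_{k+1}\le t_k-c[t_k]_+^2/\lambda_k+C\kappa_k/\lambda_k,\qquad \kappa_k=\theta_k+\mathcal O(1/k).
\]
Fix $\varepsilon>0$. For large $k$, the sequence $\{t_k\}$ decreases by at least $c\varepsilon^2/(2\lambda_k)$ when $t_k\ge\varepsilon$, and increases by at most $\varepsilon$ otherwise. As $\sum_k1/\lambda_k=\infty$, we conclude that $[t_k]_+\to0$.

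Now let $\theta_k=\mathcal O(k^{-\vartheta})$, so that $\kappa_k=\mathcal O(k^{-2\nu})$. Take a large $k_1$ with $t_{k_1}\le1$ and put $A:=k_1^\nu$. For $k\ge k_1$, the map $t\mapsto t-c[t]_+^2/\lambda_k$ is nondecreasing on $(-\infty,1]$. Thus $t_k\le Ak^{-\nu}$ implies
\[
t_{k+1}\le Ak^{-\nu}-(cA^2-C)k^{-2\nu}/\lambda_k\le Ak^{-\nu}-\nu Ak^{-\nu-1}\le A(k+1)^{-\nu},
\]
where the middle inequality holds because $A$ is large and $\nu+\tau\le1$. Hence $[t_k]_+=\mathcal O(k^{-\nu})$. Both assertions now follow from Lemma~\ref{lem-AL}(iv).
\end{proof}

\begin{remark}[Power schedules]
Let $\lambda_k=(k+1)^\tau$ and $\sigma_k=(k+1)^s$ with $s<\tau$. Theorems~\ref{thm-ol} and \ref{thm-ss} give
\[
\err(\bx^k)=\mathcal O\big(k^{-\min\{\tau,\ p-\tau,\ (\tau-s)/2\}}\big),
\]
where $p$ is read as $1$ for rule (SS). With $\tau=1/2$, the rates of \cite[Theorems~4.1 and 4.2]{WPW26} therefore persist for all $s\le-1/2$. With a constant dual stepsize and $\tau=2/3$, rule (SS) gives $\mathcal O(k^{-1/3})$. We do not claim that the exponent $(\tau-s)/2$ is optimal.
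\end{remark}

\section{Failure of convergence when $\theta>0$}\label{sec-non}

The auxiliary symbols of Section~\ref{sec-con} are not used here, and some of the letters are reassigned.

\subsection{Open-loop stepsize}

In the following example, some multipliers rotate slowly with an amplitude that does not decay. The look-ahead would normally damp this rotation. A second group of multipliers oscillates quickly with vanishing amplitude, and steers the LMO to points that make up for the loss.

\begin{theorem}[Convergence to a nonoptimal point]\label{thm-ol-fail}
Suppose that Assumption~\ref{assu-par} holds with rule {\rm (OL)} and $\theta>0$. Then there are a problem satisfying Assumption~\ref{assu-fun}, with $f$ and $\bg$ linear and $h={\rm Ind}_\cC$, and a starting point with $\bx^0$ optimal, for which the following hold. Each $\bv^k$ in Algorithm~\ref{alg} is unique, $\{\bz^k\}$ is bounded, and $\{\bx^k\}$ converges to a feasible point that is not optimal.
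\end{theorem}
\begin{proof}
Let $\gamma_k:=\sqrt{\sigma_k\alpha_k}$. This sequence is regular and is $\Theta(k^{-q})$, where $q:=(p-\tau)/2$. Moreover, $1/k=\mathcal O(\alpha_k)$ and $\alpha_k=\mathcal O(\gamma_k^2)$.

We will prescribe the multipliers, up to a constant shift, as a sequence $\{\bze^k\}$. The constraint values $\bw^k$ of the iterates, the constraint values $\bV^k$ of the LMO outputs, and the shifted multiplier estimates $\bet^k$ are then determined by $\bw^0:=\bm0$ and
\begin{equation}\label{presc}
\bze^{k+1}=\bze^k+\sigma_k\bw^{k+1},\qquad \bw^{k+1}=(1-\alpha_k)\bw^k+\alpha_k\bV^k,\qquad \bet^k=\bze^k+\lambda_k\bw^k.
\end{equation}
For $k\ge1$, these relations give
\begin{equation}\label{presc-2}
\begin{split}
\gamma_k^2\bV^k&=\bze^{k+1}-2\bze^k+\bze^{k-1}+\mathcal O(\alpha_k)(\bze^k-\bze^{k-1}),\\
\bet^k&=\bze^k+(1/\theta+o(1))(\bze^k-\bze^{k-1}).
\end{split}
\end{equation}
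We will also choose costs $s_k\ge0$. The LMO prefers $(\bV^k,s_k)$ to $(\bV^j,s_j)$ at iteration $k$ if
\[
Q(k,j):=s_j-s_k+\langle\bet^k,\bV^j-\bV^k\rangle
\]
is positive. We use three blocks of coordinates. The vectors of the blocks are concatenated and their costs are added, so that $Q=Q_1+Q_2+Q_3$.

{\bf Step 1: the slow block.} Fix an integer $d>2/q$ and identify $\mathbb C^d$ with $\R^{2d}$. For $\varepsilon>0$ and $\Omega={\rm diag}(\Omega_1,\dots,\Omega_d)$ with $\Omega_l\in[1,2]$, put
\[
\zeta^k_l:=\varepsilon\rho_ke^{{\rm i}\Omega_l\psi_k},\qquad \psi_k:=\sum_{j<k}\gamma_j,\qquad \rho_k:=1+(k+1)^{-q/2},\qquad s_k:=\tfrac12\|\Omega^{-1}\bV^k\|^2.
\]
The first difference of $\bze^k$ is $\mathcal O(\varepsilon\gamma_k)$. By Taylor expansion, its second difference equals $-\gamma_k^2\Omega^2\bze^k$ up to an error $\mathcal O(\varepsilon(\gamma_k^3+\gamma_k/k+1/k^2))=\mathcal O(\varepsilon\gamma_k^3)$. So \eqref{presc-2} gives
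\[
\bV^k=-\Omega^2\bze^k+\mathcal O(\varepsilon\gamma_k),\qquad \bet^k=\bze^k+\mathcal O(\varepsilon\gamma_k),
\]
uniformly in $\varepsilon$ and $\Omega$. Completing the square, we find
\[
Q_1(k,j)=\tfrac12\|\Omega^{-1}\bV^j+\Omega\bet^k\|^2-\tfrac12\|\Omega^{-1}\bV^k+\Omega\bet^k\|^2,
\]
where $\Omega^{-1}\bV^j+\Omega\bet^k=\Omega(\bze^k-\bze^j)+\mathcal O(\varepsilon(\gamma_j+\gamma_k))$. Hence there is $C_*\ge1$, independent of $\varepsilon$ and $\Omega$, such that for $j,k\ge1$,
\begin{equation}\label{Q1}
\begin{split}
&Q_1(k,j)\ge-C_*\varepsilon^2\gamma_k^2,\quad\mbox{and}\\
&Q_1(k,j)\ge\varepsilon^2\gamma_k^2\quad\mbox{whenever}\quad\|\bze^k-\bze^j\|\ge C_*\varepsilon\min\{j,k\}^{-q}.
\end{split}
\end{equation}
We fix $\varepsilon^2:=1/(8C_*)$.

{\bf Step 2: the slow orbit avoids its own past.} We claim that $\Omega$ and an integer $P\ge2$ can be chosen so that
\begin{equation}\label{sep}
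\|\bze^k-\bze^j\|\ge C_*\varepsilon j^{-q}\qquad\mbox{for all large $j$ and all $k\ge j+P$}.
\end{equation}
If $k>2j$, the left side is at least $\varepsilon(\rho_j-\rho_k)\ge c\varepsilon j^{-q/2}$, which suffices. Now let $k\le2j$ and $T:=\psi_k-\psi_j$. Since $\rho_j,\rho_k\ge1$, we have $|\zeta_l^k-\zeta_l^j|\ge\varepsilon|e^{{\rm i}\Omega_lT}-1|$. If $T\le1$, this is at least $2\varepsilon T/\pi\ge c\varepsilon Pj^{-q}$, which suffices once $P$ is large.

For the pairs with $T>1$, draw the $\Omega_l$ independently and uniformly from $[1,2]$. The probability that $|e^{{\rm i}\Omega_lT}-1|<C_*j^{-q}$ for every $l$ is $\mathcal O(j^{-qd})$, uniformly in $T>1$. There are at most $j$ pairs for each $j$, and $\sum_jj^{1-qd}<\infty$. By the Borel--Cantelli lemma, almost every $\Omega$ has only finitely many bad pairs. We fix such an $\Omega$, and \eqref{sep} follows.

{\bf Step 3: the fast block.} Let $\phi$ be the $P$-periodic function on $\mathbb Z$ with $\phi(i)=-i(P-i)/(2P)$ for $0\le i\le P$. In $\R^P$, with coordinates and unit vectors $\bm e_i$ indexed modulo $P$, put
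\[
\zeta^k_i:=\gamma_k^2\phi(k-i),\qquad s_k:=0.
\]
The second difference of $\phi$ is $1/P-1$ at multiples of $P$ and $1/P$ elsewhere. Let $\Phi(i):=\phi(i)+(\phi(i)-\phi(i-1))/\theta$. Then \eqref{presc-2} gives
\[
\bV^k=P^{-1}\bm1-\bm e_k+o(1),\qquad \eta_i^k=\gamma_k^2(\Phi(k-i)+o(1)).
\]
Hence $Q_2(k,j)=\gamma_k^2(\Phi(0)-\Phi(k-j)+o(1))$ as $\min\{j,k\}\to\infty$. The increment $\phi(i)-\phi(i-1)$ is largest at $i\equiv0$, and $\phi(i)\le-1/4$ for $i\not\equiv0$. Therefore $\Phi(0)-\Phi(i)\ge1/4$ for $i\not\equiv0$.

If $j\not\equiv k$, we combine this with the first bound in \eqref{Q1}. If $j\equiv k$ and $j\ne k$, we use \eqref{sep} and the second bound. In this way we find $k_1$ such that
\begin{equation}\label{Q12}
Q_1(k,j)+Q_2(k,j)\ge\tfrac12\varepsilon^2\gamma_k^2\qquad(j,k\ge k_1,\ j\ne k).
\end{equation}
For these two blocks together, $s_k\to s_\infty:=\frac12\varepsilon^2\sum_l\Omega_l^2>0$ and $s_k+\langle\bet^k,\bV^k\rangle\to-s_\infty$. We enlarge $k_1$ so that, for $k\ge k_1$, the latter quantity is negative and $\alpha_k\le\theta_k(1-\alpha_k)$.

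{\bf Step 4: the first $k_1$ iterations.} The third block is one scalar constraint, whose multiplier estimate vanishes from iteration $k_1$ on. Choose $V^0<\dots<V^{k_1-1}<0$ close to $-1$, and let $V^k:=0$ for $k\ge k_1$. Define $w^k\le0$ by the middle relation in \eqref{presc}. For $k\le k_1$, define $\zeta^k$ and $\eta^k$ by the other two relations, with $\zeta^0$ chosen so that $\eta^{k_1}=0$. Then
\[
\eta^0>\eta^1>\dots>\eta^{k_1}=0.
\]
Indeed, this holds when $V^0=\dots=V^{k_1-1}=-1$, since $w^1,\dots,w^{k_1}$ are then negative and nonincreasing, and it persists under small perturbations. For $k<k_1$ we have $\zeta^k+\lambda_kw^{k+1}\ge\eta^{k+1}\ge0$, so $\zeta^k$ obeys the multiplier update of Algorithm~\ref{alg}.

For $k\ge k_1$, we continue $\zeta^k$ by that update. If $\zeta^k\le\lambda_k|w^k|$, as is the case for $k=k_1$, then \eqref{z-avg} gives
\[
\zeta^{k+1}\le(1-\theta_k+\theta_k\alpha_k)\lambda_k|w^k|\le(1-\alpha_k)\lambda_k|w^k|\le\lambda_{k+1}|w^{k+1}|.
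\]
Thus $\eta^k:=[\zeta^k+\lambda_kw^k]_+=0$ for all $k\ge k_1$, and $\{\zeta^k\}$ is nonnegative and nonincreasing.

Let $s_k:=0$ for $k\ge k_1$, and $s_k:=s_{k+1}+\frac12(V^{k+1}-V^k)(\eta^k+\eta^{k+1})$ for $k<k_1$. For $j<k_1$,
\[
Q_3(k,j+1)-Q_3(k,j)=(V^{j+1}-V^j)\big(\eta^k-\tfrac12(\eta^j+\eta^{j+1})\big),
\]
which is positive if $k\le j$ and negative if $k>j$. Hence $Q_3(k,j)\ge c>0$ when $j\ne k$ and $\min\{j,k\}<k_1$, while $Q_3(k,j)=0$ when $j,k\ge k_1$. Also, $s_k+\eta^kV^k=-Q_3(k,k_1)\le-c$ for $k<k_1$.

Now multiply $V^k,w^k,\zeta^k,\eta^k$ by a large factor and $s_k$ by its square. This preserves all recursions of the third block. The sequences of the first two blocks are bounded, so together with \eqref{Q12} we obtain, for the three blocks combined,
\begin{equation}\label{Q-all}
\inf_{j\ne k}Q(k,j)>0\quad\mbox{and}\quad s_k+\langle\bet^k,\bV^k\rangle<0\qquad\mbox{for every }k\ge0.
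\end{equation}

{\bf Step 5: the problem.} Let $m:=2d+P+1$ and write $\bx=(\bw,s)\in\R^m\times\R$. Let $\bar\bz$ be zero in the third block and a large positive constant in the first two, so that $\bar\bz+\bze^k$, $\bar\bz+\bet^k$ and $\bar\bz+\bze^k+\lambda_k\bw^{k+1}$ are positive in those two blocks. This is possible because $\lambda_k\bw^{k+1}=(\bze^{k+1}-\bze^k)/\theta_k$ is bounded there. Choose $\bar s>\sup_k|\langle\bet^k,\bm1\rangle|$, and set
\[
f(\bx):=s-\langle\bar\bz,\bw\rangle,\qquad \bg(\bx):=\bw,\qquad
\cC:=\overline{\rm conv}\big(\{(\bm0,0),(-\bm1,\bar s)\}\cup\{(\bV^j,s_j):j\ge0\}\big).
\]
The set $\cC$ is compact, and $(-\bm1,\bar s)$ is a Slater point. Every feasible point has $f\ge s\ge0$, so the origin is optimal and $L^*=0$.

Start from $\bx^0=\bm0$ and $\bz^0=\bar\bz+\bze^0$. Suppose that $\bg(\bx^k)=\bw^k$ and $\bz^k=\bar\bz+\bze^k$. Then $\nabla_\bx F_{\lambda_k}(\bx^k,\bz^k)=(\bet^k,1)$. By \eqref{Q-all} and the choice of $\bar s$, the unique minimizer of this linear function over $\cC$ is $(\bV^k,s_k)$. So the same two identities hold at $k+1$, and hence for all $k$.

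Finally, $\bw^k\to\bm0$. In the first two blocks this holds because $\bze^{k+1}-\bze^k\to\bm0$ and $\inf_k\sigma_k>0$, and in the third because $\sum_k\alpha_k=\infty$. Since $s_k\to s_\infty$ and $\sum_k\alpha_k=\infty$, we conclude that $\bx^k\to(\bm0,s_\infty)$. This point is feasible and has objective value $s_\infty>L^*$.
\end{proof}

\begin{remark}[Constant penalty]
The proof applies unchanged whenever $0\le\tau<p\le1$. In particular, it covers the method of multipliers with a constant penalty, the classical dual step, and one CG step of size $2/(k+2)$ per update. The dimension of the example depends on the parameter sequences.
\end{remark}

\subsection{The short stepsize}

For rule (SS), three variables and one constraint suffice. Unlike the previous example, this one uses the freedom in Algorithm~\ref{alg} to take any minimizer as $\bv^k$.

\begin{theorem}[Failure on a polytope]\label{thm-ss-fail}
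Suppose that Assumption~\ref{assu-par} holds with rule {\rm (SS)} and $\theta>0$, and fix any $L_f,L_{g_1}>0$ and $B_1\ge1$. Then there are a problem in $\R^3$ satisfying Assumption~\ref{assu-fun} with these constants, with $m=1$, $f$ and $g_1$ linear and $h$ the indicator function of a polytope, and a sequence generated by Algorithm~\ref{alg}, such that $g_1(\bx^k)\to0$ and $\lim_kf(\bx^k)>L^*$.
\end{theorem}
\begin{proof}
{\bf Step 1: a periodic target.} Call a real sequence antiperiodic if shifting its index by $N$ changes its sign. The difference operator is injective, hence invertible, on the finite-dimensional space of such sequences. So each antiperiodic $\hat U$ determines an antiperiodic $\hat\eta$ through
\begin{equation}\label{target}
\hat\eta_{k+1}-\hat\eta_k=(1+\theta)\hat U_{k+1}-\hat U_k.
\end{equation}
We claim that $N$ and $\hat U$ can be chosen so that no $\hat\eta_k$ vanishes and
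\begin{equation}\label{target-2}
\hat U_1<0<\hat\eta_1,\qquad 0<(\hat U_k-\hat U_{k+1})/\hat\eta_k<B_1^{-2}\quad\mbox{for all }k.
\end{equation}
First take $\hat U_k=-1$ for $1\le k\le N$, so that $\hat\eta_k=\theta(N/2-k)-1$ for these $k$. Choose $N$ large with $N/2-1/\theta\notin\mathbb Z$. Then no $\hat\eta_k$ vanishes and $\hat\eta_1>0$. The ratio in \eqref{target-2} equals $2/(1+\theta N/2)<B_1^{-2}$ at multiples of $N$, and zero elsewhere. Now add to $\hat U$ a small positive multiple of the antiperiodic sequence $U'$ with $U'_k-U'_{k+1}=\hat\eta_k$. This gives \eqref{target-2}.

{\bf Step 2: tracking the target.} We construct $w_k\in(-1,1)$, $\zeta_k\in\R$ and $\alpha_k\in(0,1)$ satisfying
\[
w_{k+1}=w_k+\alpha_k(V_k-w_k),\quad \zeta_{k+1}=\zeta_k+\sigma_kw_{k+1},\quad \eta_k:=\zeta_k+\lambda_kw_k,\quad V_k:=-{\rm sign}\,\eta_k.
\]
With $U_k:=\lambda_kw_k$, the second relation is equivalent to
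\begin{equation}\label{actual}
\eta_{k+1}-\eta_k=(1+\sigma_k/\lambda_{k+1})U_{k+1}-U_k.
\end{equation}
Take a large $k_1\equiv1$ modulo $2N$. Set $U_{k_1}:=\hat U_1$ and $\eta_k:=\hat\eta_k$ for $k\ge k_1$, and let \eqref{actual} define the later $U_k$. Subtracting \eqref{target}, we get
\[
(1+\sigma_k/\lambda_{k+1})(U_{k+1}-\hat U_{k+1})=(U_k-\hat U_k)+(\theta-\sigma_k/\lambda_{k+1})\hat U_{k+1}.
\]
Since $\sigma_k/\lambda_{k+1}\to\theta>0$, this is a contraction with a vanishing perturbation. So $U_k=\hat U_k+o(1)$, uniformly in $k\ge k_1$ as $k_1\to\infty$. By \eqref{target-2}, $\hat U_{k+1}-\hat U_k$ has the sign of $V_k$. Thus $\alpha_k:=(w_{k+1}-w_k)/(V_k-w_k)$ satisfies $\lambda_k\alpha_k=|\hat U_{k+1}-\hat U_k|+o(1)$, and \eqref{target-2} gives
\begin{equation}\label{alpha-range}
c\le\lambda_k\alpha_k\le(1-c)|\eta_k|/B_1^2\qquad(k\ge k_1).
\end{equation}
For $k<k_1$, take very small $\alpha_k>0$ and solve the recursions backwards with $V_k=-1$. Then $w_0,\dots,w_{k_1}$ lie in $(-1,0)$ and decrease. Hence $\eta_0>\dots>\eta_{k_1}=\hat\eta_1>0$, which is consistent with $V_k=-1$.

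The numbers $\zeta_k$, $\eta_k$ and $\zeta_k+\lambda_kw_{k+1}$ are positive for $k<k_1$, and are bounded independently of $k_1$ for $k\ge k_1$. So there is $\bar z>0$, independent of $k_1$, such that they all exceed $-\bar z$. Put $L_k:=L_f+\lambda_kB_1^2+L_{g_1}(\bar z+\eta_k)$. If $k_1$ is large and the first $k_1$ stepsizes are small enough, then \eqref{alpha-range} gives $\alpha_k<1$ and $\alpha_kL_k|V_k-w_k|<|\eta_k|$ for all $k$. We can therefore define $D_k>0$ by
\begin{equation}\label{def-D}
\alpha_kL_k\big(|V_k-w_k|^2+D_k^2\big)=|\eta_k|\,|V_k-w_k|.
\end{equation}
The lower bound in \eqref{alpha-range} shows that $D:=\sup_kD_k<\infty$.

{\bf Step 3: the problem.} Fix $\bar s\in(0,\min_k|\hat\eta_k|)$ and set
\[
f(\bx):=x_2-\bar zx_1,\qquad g_1(\bx):=x_1,\qquad \cC:={\rm conv}\{(0,0),(1,\bar s),(-1,\bar s)\}\times[-D,D].
\]
Then $(-1,\bar s,0)$ is a Slater point and $L^*=0$. Start from $\bx^0=(w_0,\bar s,0)$ and $z^0=\bar z+\zeta_0$.

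Suppose that $\bx^k=(w_k,\bar s,x_3^k)$ and $z^k=\bar z+\zeta_k$. Then $\nabla_\bx F_{\lambda_k}(\bx^k,z^k)=(\eta_k,1,0)$. Since $|\eta_k|>\bar s$, the LMO may return $(V_k,\bar s,v_3)$ for any $v_3\in[-D,D]$. We choose $v_3$ with $|v_3-x_3^k|=D_k$. Then $G_k=|\eta_k||V_k-w_k|$, and by \eqref{def-D} the short stepsize is exactly $\alpha_k$. By induction, the iterates have the stated form for all $k$. Since $w_k\to0$, we obtain $g_1(\bx^k)\to0$ and $f(\bx^k)\to\bar s>L^*$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{AABR02} F.~Alvarez, H.~Attouch, J.~Bolte and P.~Redont. A second-order gradient-like dissipative dynamical system with Hessian-driven damping. \emph{J. Math. Pures Appl.} 81, 2002.
\bibitem{Bach15} F.~Bach. Duality between subgradient and conditional gradient methods. \emph{SIAM J. Optim.} 25, 2015.
\bibitem{BCP22} J.~Bolte, C.~W.~Combettes and \'E.~Pauwels. The iterates of the Frank--Wolfe algorithm may not converge. arXiv:2202.08711, 2022.
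\bibitem{DGN14} O.~Devolder, F.~Glineur and Yu.~Nesterov. First-order methods of smooth convex optimization with inexact oracle. \emph{Math. Program.} 146, 2014.
\bibitem{Gidel18} G.~Gidel, F.~Pedregosa and S.~Lacoste-Julien. Frank--Wolfe splitting via augmented Lagrangian method. \emph{AISTATS}, 2018.
\bibitem{GTD23} B.~Goujaud, A.~Taylor and A.~Dieuleveut. Provable non-accelerations of the heavy-ball method. arXiv:2307.11291, 2023.
\bibitem{Hest69} M.~R.~Hestenes. Multiplier and gradient methods. \emph{J. Optim. Theory Appl.} 4, 1969.
\bibitem{HL17} M.~Hong and Z.-Q.~Luo. On the linear convergence of the alternating direction method of multipliers. \emph{Math. Program.} 162, 2017.
\bibitem{Nest18} Yu.~Nesterov. Complexity bounds for primal-dual methods minimizing the model of objective function. \emph{Math. Program.} 171, 2018.
\bibitem{Powe69} M.~J.~D.~Powell. A method for nonlinear constraints in minimization problems. In \emph{Optimization} (R.~Fletcher, ed.), Academic Press, 1969.
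\bibitem{RLJ25} J.~Ramirez and S.~Lacoste-Julien. Dual optimistic ascent (PI control) is the augmented Lagrangian method in disguise. arXiv:2509.22500, 2025.
\bibitem{Rock76} R.~T.~Rockafellar. Augmented Lagrangians and applications of the proximal point algorithm in convex programming. \emph{Math. Oper. Res.} 1, 1976.
\bibitem{SMF20} A.~Silveti-Falls, C.~Molinari and J.~Fadili. Generalized conditional gradient with augmented Lagrangian for composite minimization. \emph{SIAM J. Optim.} 30, 2020.
\bibitem{WPW26} X.~Wang, T.~K.~Pong and Z.~Woodstock. A conditional-gradient-based single-loop augmented Lagrangian method for inequality constrained optimization. arXiv:2605.22539, 2026.
\bibitem{Yurt19} A.~Yurtsever, O.~Fercoq and V.~Cevher. A conditional-gradient-based augmented Lagrangian framework. \emph{ICML}, 2019.
\end{thebibliography}

\end{document}
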